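# List-Learning Sparse $\ell_p$-norm Regression With Optimal List Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following *list-learning* problem. Given $m$ examples in $\mathbb R^d\times\mathbb R$, find a list of $s$-sparse linear rules that contains, for every reweighting of the examples, a rule whose $\ell_p$ loss is within a factor $1+\gamma$ of optimal. Such lists are the first stage of conditional sparse regression, where the segment to be fit is unknown. The lists used there enumerate sparsifiers and have length $m^{\Omega(s/\gamma^2)}$. We show that the optimal worst-case length is
$$\Theta\!\left(\frac{\kappa\,d\,m}{s^2}\right)^{s},\qquad \kappa=\min\left\{\frac1\gamma,\ 1+\sqrt{\frac{p-1}{\gamma}}\right\},$$
for all $p\in[1,\infty]$, $\gamma\in(0,1]$, $s\le d$ and $m\ge4s$, with absolute constants inside the $\Theta$. For dense least squares this is $\Theta(m/(d\sqrt\gamma))^d$. For constant $s$, a deterministic polynomial-time algorithm attains the bound. If a small part of each segment may be discarded, we obtain lists for arbitrary distributions, with no dependence on $m$.

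## 1 Introduction

A linear rule that predicts poorly on a whole population may predict well on a segment of it. In conditional linear regression (Juba 2017), the segment and the rule must be found together. Hainline, Juba, Le and Woodruff (2019) separate the two searches. They first list sparse rules so that every subset of the data has a nearly optimal rule in the list. They then search for a $k$-DNF condition once per listed rule.

Their list comes from guessing a sparsifier of the unknown subset. This means enumerating $r$-tuples of examples, with $r=(s+1)/\gamma^2$ for $p=2$ and $r$ roughly $s^{p/2}/\gamma^5$ for $p>2$. We ask how long the list has to be: *how many essentially different fits can one obtain by conditioning a single data set?*

Theorems 4 and 13 answer this in all five parameters. The answer improves on sparsifier enumeration in three ways:

1. The exponent of $m$ is exactly $s$, for every norm and accuracy.
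2. For fixed $1<p<\infty$, accuracy costs only $\gamma^{-1/2}$ per coefficient. The cost disappears as $p\to1$ and rises to $\gamma^{-1}$ as $p\to\infty$.
3. There are no logarithmic factors, no losses of $s^{O(s)}$, and no dependence on the magnitude or conditioning of the data.

In particular, for constant $\gamma$ the list is only $2^{O(s)}$ times longer than the list of $\binom ds\binom ms$ rules that interpolate $s$ examples. For least squares, unweighted subsets are almost as hard as general reweightings (Theorem 14). Theorem 12 extends the upper bound to arbitrary distributions.

We work in the arrangement of hyperplanes on which the residuals vanish. We round each rule to a listed rule that has a *mirror image*, such that on every example the two together do almost as well as the original. The mirror image need not be listed. It cannot beat the optimum, so if the original is optimal, the listed rule is nearly optimal. An explicit grid supplies such roundings with a list that is too long by a factor $s^{O(s)}$. A volume argument then removes this factor.

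### 1.1 Relationship to other work

The endpoint $p=1$ is classical, since some optimal rule interpolates. Juba (2017) enumerates vertices of linear programs to handle unweighted subsets in the sup norm. For least squares, volume sampling (Dereziński and Warmuth 2017) shows that the interpolating rules form a $\sqrt{s+1}$-approximate list. Chen and Price (2019) show that $O(s/\gamma)$ weighted examples determine a $(1+\gamma)$-approximate fit, which still leaves $1/\gamma$ in the exponent of an enumeration.

Closest in spirit is the work of Jubran, Cohn and Feldman (2019). For unit-norm rules, they give $m^{O(d)}$ candidates that approximate every residual within a factor $4^{d-1}$. The approximate centroid sets of Matoušek (2000) play a similar role for $k$-means. Attias, Hanneke, Kontorovich and Sadigurschi (2024) give sample compression schemes for regression that are exact for $\ell_1$ and $\ell_\infty$ and have additive error for other $p$.

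Our lists are approximate convex Pareto sets for $m$ objectives, in the sense of Diakonikolas and Yannakakis (2008). A square-root dependence on accuracy is familiar in that setting, but the general bounds are exponential in the number of objectives and depend on bit length. List-decodable regression (Karmalkar, Klivans and Kothari 2019; Raghavendra and Yau 2020) obtains much shorter lists by assuming that the unknown subset is anti-concentrated. We make no such assumption.

Our volume argument borrows the Knothe map, the decomposition behind Steiner's formula, the dual log-Brunn–Minkowski inequality of Saroglou (2016), and Rogers' method of completing a random covering.

## 2 Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.1 The list-learning task

An example $(y,z)$ has residual $r(a)=\langle a,y\rangle-z$. We write $r_i$ for the residual of $(y_i,z_i)$. For weights $w\in\mathbb R_{\ge0}^m$, put
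$$L_w(a)=\|(w_ir_i(a))_{i\le m}\|_p .$$

**Definition 1 (Regression list).** A set $\mathcal L$ of $s$-sparse vectors is a *$(p,\gamma)$-list* if, for every $w$ and every $s$-sparse $a$, some $a'\in\mathcal L$ has $L_w(a')\le(1+\gamma)L_w(a)$.

Conditioning a distribution supported on the examples on any event gives such a reweighting. Subsets of the data correspond to $w\in\{0,1\}^m$.

Let $M_p(\alpha,\beta)=((|\alpha|^p+|\beta|^p)/2)^{1/p}$, with $M_\infty$ the maximum of $|\alpha|$ and $|\beta|$. This is nondecreasing in $p$. We use the two-point inequality of Bonami (1970):
$$M_p(\alpha+\beta,\alpha-\beta)^2\le\alpha^2+(p-1)\beta^2\qquad(2\le p<\infty).\tag{1}$$
The reverse inequality holds for $1\le p\le2$.

### 2.2 Faces and flags

Fix a support, so that $y_i\in\mathbb R^s$. We assume that the $y_i$ span $\mathbb R^s$. Otherwise we work in their span, which only improves our bounds.

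A *face* is the closure of a nonempty set of all points sharing one sign pattern of $(r_1,\dots,r_m)$ in $\{-,0,+\}^m$. Each $|r_i|$ is affine on each face. We write $V_F$ for the linear space parallel to $F$. A *flag* is a chain $F_0\subset\dots\subset F_k$ of bounded faces with $\dim F_j=j$, and $g_j$ denotes the centroid of $F_j$.

**Lemma 2.** There are at most $(s+1)(2m)^s$ flags. For every $a$ there are a flag and a point $\bar a\in\operatorname{conv}(g_0,\dots,g_k)$ with $|r_i(\bar a)|\le|r_i(a)|$ for all $i$.

**Proof.** The affine hulls of the $F_j$ are specified by $k$ and an ordered $s$-tuple of examples. Given $F_{j-1}$ and the affine hull of $F_j$, there are at most two choices for $F_j$, one on each side.

Suppose that the smallest face containing $a$ has a recession direction $v\neq0$. Moving along $-v$ increases no $|r_i|$, and it decreases some $|r_i|$ because the $y_i$ span. We therefore reach a face of lower dimension. Repeat until the face is bounded, and take a simplex of its barycentric subdivision that contains the resulting point. ∎

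### 2.3 Volumes of convex bodies

We write $|P|$ for volume in the relevant dimension, with counting measure in dimension zero, and $P^\circ$ for the polar body.

**Theorem 3.** Let $P,K\subset\mathbb R^k$ be convex bodies with $K=-K$.

- **(a)** (Milman and Pajor 2000) If $P$ has centroid $0$, then $|P\cap-P|\ge2^{-k}|P|$.
- **(b)** (Rogers and Shephard 1957, 1958) $|P-P|\le4^k|P|$. For every subspace $V$, $|K\cap V|\,|\operatorname{proj}_{V^\perp}K|\le2^k|K|$.
- **(c)** (Santaló 1949; Bourgain and Milman 1987) $C^{-k}\le k!\,|K|\,|K^\circ|\le C^k$.

We also use the Brunn–Minkowski inequality and two of its consequences: the central section of $K$ is largest among parallel sections, and marginals of the uniform distribution on $P$ are log-concave.

## 3 The rounding algorithm and lists of optimal length

Given a rule $\bar a$ in a bounded face, we set aside a small fraction of it by writing $\bar a=(1-\tau)x+\tau u$. This saves $\tau|r(u)|$ on each residual. We then move $x$ to a listed point. The first-order cost of that move cancels against the mirror image, and the saving pays for the second-order cost. We can therefore move by about the square root of the saving.

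A parameter $\theta$ controls the fraction set aside, and $\sigma$ controls the move. Their values are given in Table 1, where $q=p-1$. In every case $(\theta\sigma)^{-1/2}\le C\kappa$.

**Table 1.** Parameters for accuracy $\gamma$.

| Case | $\theta$ | $\sigma$ |
|---|---|---|
| (i) $q\le1/40$ | $\min\{1/8,\ \gamma/(42q)\}$ | $1$ |
| (ii) $1/40<q\le1/\gamma$ | $\gamma/8$ | $\min\{1,1/q\}$ |
| (iii) $q>1/\gamma$ | $\gamma/8$ | $\gamma$ |

Put $n=s+1$ and $\Delta=1/\lceil9n^{3/2}/\sqrt{\theta\sigma}\rceil$. A probability vector $\xi$ is a *grid vector* if all but at most one of the $\sqrt{\xi_j}$ are multiples of $\Delta$.

> **Algorithm 1 (Flag Grid).** Take the parameters for accuracy $\gamma/2$. For each set of $s$ coordinates, each flag $F_0\subset\dots\subset F_k$ of the examples restricted to those coordinates, and each grid vector $(\xi_0,\dots,\xi_k)$, output $\sum_j\xi_jg_j$.

**Theorem 4 (Short lists).** Let $p\in[1,\infty]$, $\gamma\in(0,1]$ and $s\le\min\{d,m\}$. Every set of $m$ examples has a $(p,\gamma)$-list of length at most $(C\kappa dm/s^2)^s$. For constant $s$, Algorithm 1 finds one of length $O((\kappa dm)^s)$ in time polynomial in the input size and $\kappa$.

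### 3.1 Rounding and mirror images

A *witness* is a triple $(x,u,\tau)$ with $x,u\in\mathbb R^s$ and $\theta\le\tau\le2\theta$. Put $\bar a=(1-\tau)x+\tau u$. We say that $a'$ *rounds* $a$ on an example, via this witness, if:

- **(R1)** $|r(\bar a)|\le|r(a)|$;
- **(R2)** $r(x),r(u),r(a')$ are all nonnegative or all nonpositive;
- **(R3)** $(r(a')-r(x))^2\le\sigma\tau\,r(\bar a)\,r(u)$.

**Lemma 5.** For every $a'$ and every witness there is a point $a''\in\mathbb R^s$ such that
$$M_p(r(a'),r(a''))\le(1+\gamma)|r(a)|$$
on every example on which $a'$ rounds $a$ via that witness.

**Proof.** Take $a''=2\bar a-a'-14q\tau(u-\bar a)$ in case (i), and $a''=2x-a'$ otherwise. If $r(\bar a)=0$, then $r$ vanishes at $x,u,a'$, and hence at $a''$. Otherwise normalize $r(\bar a)=1$. By (R1) it suffices to show $M_p\le1+\gamma$. Put $t=\tau r(u)\in[0,1]$ and $v=r(a')-r(x)$. Then
$$r(x)=\frac{1-t}{1-\tau},\qquad v^2\le\sigma t.$$

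*Case (ii).* By (1), or by $M_p\le M_2$ when $p\le2$,
$$M_p^2\le r(x)^2+v^2/\sigma\le\frac{(1-t)^2+t}{(1-\tau)^2}\le\frac1{(1-\tau)^2}\le(1+\gamma)^2.$$

*Case (iii).* Both residuals have magnitude at most
$$\frac1{1-\tau}-t+\sqrt{\gamma t}\le1+\frac\gamma3+\frac\gamma4.$$

*Case (i).* Write $r(a')=1+e'$ and $r(a'')=1+e''$, so that
$$e'=\frac{\tau-t}{1-\tau}+v,\qquad e''=-e'-14q(t-\tau).$$
Since $\tau\le\frac14$, we have $e'\le\frac13-t+\sqrt t\le\frac7{12}$. Hence $e''\ge-\frac7{12}-\frac{14}{40}>-1$, and both residuals are nonnegative.

From $|t-\tau|\le\sqrt{t+\tau}$ we get $|e'|\le\frac73\sqrt{t+\tau}$ and $|e''|\le(\frac73+\frac{14}{40})\sqrt{t+\tau}$. Thus $e'^2+e''^2\le14(t+\tau)$. For $e\ge-1$, Bernoulli's inequality gives $(1+e)^p\le(1+e)(1+qe)=1+pe+qe^2$. Therefore
$$2M_p^p\le2-14pq(t-\tau)+14q(t+\tau)\le2+42q\tau\le2+2\gamma.\qquad∎$$

### 3.2 A finite family of targets

Choose a flag, a grid vector $\xi$, and a probability vector $\beta$ with entries in $\frac1n\mathbb Z$, subject to $\max\operatorname{supp}\xi\le\min\operatorname{supp}\beta$. Define
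$$F=F_{\max\operatorname{supp}\xi},\qquad g=\sum_j\xi_jg_j,\qquad b=\sum_j\beta_jg_j,$$
$$A_i=|r_i(g)|+\theta|r_i(b)|,\qquad B_i=|r_i(b)|,$$
$$K=\Big\{v\in V_F:\ |\langle y_i,v\rangle|\le\tfrac13\sqrt{\theta\sigma A_iB_i}\ \text{ for all } i\Big\}.$$
We call $T=F\cap(g+K)$ a *target*. It contains the grid point $g$.

**Lemma 6.** There are at most $(Cms^{3/2}/\sqrt{\theta\sigma})^s$ targets. For each $a$ there are a target $T$ and a witness via which every $a'\in T$ rounds $a$ on all $m$ examples.

**Proof.** Each flag admits at most $4^n$ vectors $\beta$ and $n(1+1/\Delta)^s$ vectors $\xi$. With Lemma 2, this gives the count.

Let $\bar a=\sum_j\lambda_jg_j$ be given by Lemma 2, so that (R1) holds. Give index $j$ a supply of $\lfloor n\lambda_j/\theta\rfloor$ tokens. There are at least $n/\theta-n\ge n$ tokens in all. Take $n$ of them, starting from the highest index, and let $n\beta_j$ be the number taken from $j$. Put
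$$e_j=\min\{\lambda_j,\ \theta\beta_j+\theta/n\},\qquad\tau=\sum_je_j,\qquad\chi_j=\frac{\lambda_j-e_j}{1-\tau}.$$
Then $\theta\beta_j\le e_j\le\lambda_j$, $\theta\le\tau\le2\theta$ and $\chi_j\le2\lambda_j$. If $\chi_j>0$, then $e_j\ge\theta/n$. If $j>\min\operatorname{supp}\beta$, then all tokens of $j$ were taken, so $\chi_j=0$. Our witness consists of $\tau$, $x=\sum\chi_jg_j$ and $u=\tau^{-1}\sum e_jg_j$.

Let $j^*$ maximize $\chi_j$. For $j\ne j^*$, round $\sqrt{\chi_j}$ down to a multiple $\sqrt{\xi_j}$ of $\Delta$. Give the remaining mass to $\xi_{j^*}$. Then $\operatorname{supp}\xi\subseteq\operatorname{supp}\chi$, so $(\xi,\beta)$ defines a target $T$. For all $j$,
$$|\xi_j-\chi_j|\le2n\Delta\sqrt{\chi_j}\le\tfrac13\sqrt{\sigma\lambda_je_j}.$$
In particular $\xi_j\le3\lambda_j$.

Fix $i$ and let $h=|r_i|$, which is affine on $F_k$. By Cauchy–Schwarz,
$$|h(g)-h(x)|\le\tfrac13\sum_j\sqrt{\sigma\lambda_je_j}\,h(g_j)\le\tfrac13\sqrt{\sigma\tau h(\bar a)h(u)}.$$
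Also $A_i\le4h(\bar a)$ and $\theta B_i\le\tau h(u)$. So every $a'\in T$ satisfies
$$|h(a')-h(g)|\le\tfrac23\sqrt{\sigma\tau h(\bar a)h(u)}.$$
The points $x,u,a'$ all lie in $F_k$, which gives (R2). Adding the last two bounds gives (R3). ∎

### 3.3 Hitting all targets with few points

Taking one point per target costs an extra factor $s^{O(s)}$. To avoid it, we construct a single measure under which every target is heavy. We need two geometric lemmas.

**Lemma 7.** Every convex body $Q\subset\mathbb R^k_{\ge0}$ satisfies $\int_Q(t_1\cdots t_k)^{-1/2}\,dt\le\pi^k|Q|^{1/2}$.

**Proof.** Let $f$ be a log-concave density on $[0,\infty)$ with distribution function $U$. For $x\le t\le y$ we have $f(x)f(y)\le f(t)f(x+y-t)$. Integrating over $x\in[0,t]$ and $y\ge t$ gives $U(t)(1-U(t))\le tf(t)$.

Apply this to the conditional density $f_j$ of $t_j$ given $t_1,\dots,t_{j-1}$ under the uniform distribution on $Q$. Since $\prod_jf_j=1/|Q|$, in the interior of $Q$ we get
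$$\prod_jt_j^{-1/2}\le|Q|^{1/2}\prod_j\frac{f_j}{\sqrt{U_j(1-U_j)}}.$$
Integrate in the order $t_k,\dots,t_1$. Each factor contributes $\int_0^1(U(1-U))^{-1/2}dU=\pi$. ∎

The next lemma says that a symmetric body centered in a polytope captures a substantial amount of its faces, even when it captures little of its volume.

**Lemma 8.** Let $F\subset\mathbb R^k$ be a polytope containing $0$, and let $K$ be a symmetric convex body. Summing over all nonempty faces $G$ of $F$, including $F$,
$$\sum_G\frac{|G\cap K|}{|K\cap V_G|}\ge4^{-k},$$
where both volumes are taken in dimension $\dim G$.

**Proof.** By approximation from outside, we may assume that $K$ is strictly convex. Map each $X\in K/2$ to its nearest point $\pi(X)\in F$ in the norm of $K$. Since $0\in F$, the distance is at most $1/2$, so $\pi(X)\in K$. Let $W_G$ be the set of $X\in K/2$ with $\pi(X)\in\operatorname{relint}G$.

For $X\in W_G$, convexity shows that $\pi(X)$ is also the unique nearest point in the affine hull of $G$. Thus $X-\pi(X)$ depends only on the coset $X+V_G$. Each coset therefore meets $W_G$ in a subset of a translate of $G\cap K$. By Fubini's theorem and Theorem 3(b),
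$$|W_G|\le|G\cap K|\,|\operatorname{proj}_{V_G^\perp}K|\le2^k|K|\,\frac{|G\cap K|}{|K\cap V_G|}.$$
The sets $W_G$ cover $K/2$, which has volume $2^{-k}|K|$. ∎

Call the examples *generic* if residuals with a common zero always have linearly independent $y_i$. For fixed $y_1,\dots,y_m$, this holds for almost every $z$.

**Lemma 9.** For generic examples, there is a measure $\nu$ of total mass at most $(3\pi)^s\binom ms$ such that $\nu(T)\ge(\sqrt{\theta\sigma}/C)^s$ for every target $T$.

**Proof.** *The measure.* For a bounded face $G$ of dimension $k\ge1$ and $x\in\operatorname{relint}G$, let
$$\phi_G(x)=k!\,|(G-x)^\circ|,$$
with the polar taken in $V_G$. Let $\nu_G$ have density $\sqrt{\phi_G(x)/|G|}$ on $G$. For a vertex $G$, let $\nu_G$ be a unit mass. Put $\nu=\sum_G\nu_G$.

At each vertex $v$ of $G$, exactly $k$ residuals vanish without vanishing on all of $G$. Their absolute values $t^v_1,\dots,t^v_k$ are affine coordinates on $G$. Let $D_v$ be the absolute Jacobian determinant of these coordinates. Splitting $(G-x)^\circ$ into cones over its facets gives
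$$\phi_G(x)=\sum_v\frac{D_v}{t_1^v(x)\cdots t^v_k(x)}.$$
Bound the square root of this sum by the sum of the square roots. In the coordinates $t^v$, the face $G$ has volume $D_v|G|$, so by Lemma 7 each vertex contributes at most $\pi^k$ to $\nu_G(G)$. There are at most $\binom ms$ vertices, and each lies in at most $3^s$ faces. This bounds the total mass.

*The mass of a target.* Let $T=F\cap(g+K)$. Every $F_j$ with $\beta_j>0$ contains $F$, so $A_i,B_i>0$ unless $r_i$ vanishes on $F$. Hence $K$ is a convex body in $V_F$.

Fix a face $G\subseteq F$ of dimension $k\ge1$ and a point $x\in T\cap\operatorname{relint}G$. Let $\hat y_i$ be the projection of $y_i$ to $V_G$, and ignore indices with $\hat y_i=0$. For a positive vector $\alpha$, put
$$S(\alpha)=\{v\in V_G:|\langle y_i,v\rangle|\le\alpha_i\text{ for all }i\},\qquad\text{so that}\qquad S(\alpha)^\circ=\operatorname{conv}\{\pm\hat y_i/\alpha_i\}.$$
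Then $K\cap V_G=\frac13\sqrt{\theta\sigma}\,S(\sqrt{AB})$. We bound its volume in three steps.

First,
$$|S(\sqrt{AB})^\circ|^2\le|S(A)^\circ|\,|S(B)^\circ|.\tag{2}$$
This is a form of Saroglou's inequality, and we include a proof. Triangulate the boundary of $S(\sqrt{AB})^\circ$ using its vertices. Its volume is then a sum over simplices $I$ of
$$\frac{|\det\hat y_I|}{k!\prod_{i\in I}\sqrt{A_iB_i}}.$$
Rescaling the vertices along their rays to $\pm\hat y_i/A_i$ gives simplices in $S(A)^\circ$ with apex $0$ and disjoint interiors. The same holds for $B$. Cauchy–Schwarz now gives (2).

Second, $x\in T$ implies $|r_i(x)|\le2A_i$. Hence $(G-x)\cap(x-G)\subseteq2S(A)$. Taking polars, $S(A)^\circ\subseteq2\big((G-x)^\circ-(G-x)^\circ\big)$. Theorem 3(b) gives
$$k!\,|S(A)^\circ|\le8^k\phi_G(x).\tag{3}$$

Third, for $j\in\operatorname{supp}\beta$ let $K_j=(F_j-g_j)\cap(g_j-F_j)$. Take a maximal family of disjoint translates of $K_j/2$ centered in $F_j$. They lie in a translate of $\frac32F_j$, so by Theorem 3(a) there are at most $6^j$ of them. The translates of $K_j$ with the same centers cover $F_j$, and hence cover $G$. Each meets $G$ in volume at most $|K_j\cap V_G|$. Thus $|K_j\cap V_G|\ge6^{-s}|G|$.

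Every $v\in K_j$ has $|\langle y_i,v\rangle|\le|r_i(g_j)|$, so $S(B)\supseteq\sum_j\beta_j(K_j\cap V_G)$. Brunn–Minkowski gives $|S(B)|\ge6^{-s}|G|$. By Theorem 3(c),
$$k!\,|S(B)^\circ|\le C^s/|G|.\tag{4}$$

Combining (2)–(4) with Theorem 3(c), we get $|S(\sqrt{AB})|\ge C^{-s}\sqrt{|G|/\phi_G(x)}$. So on $T\cap\operatorname{relint}G$, the density of $\nu_G$ is at least
$$\frac{(\sqrt{\theta\sigma}/C)^s}{|K\cap V_G|}.$$
This bound also holds when $G$ is a vertex. Integrate it, sum over $G\subseteq F$, and apply Lemma 8 to $F-g$. ∎

**Lemma 10.** For any $m\ge s$ examples in $\mathbb R^s\times\mathbb R$, there is a set of at most $(Cm/(s\sqrt{\theta\sigma}))^s$ points with the following property. Every $a$ is rounded on all the examples by one of these points, via one witness.

**Proof.** First suppose that the examples are generic. Let $R=(C_1m/(s\sqrt{\theta\sigma}))^s$ for a large absolute constant $C_1$. By Lemmas 6 and 9, there are at most $Rs^{3s}$ targets, and each has probability at least $1/R$ under the normalized measure $\nu$.

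Draw $\lceil3Rs\ln s\rceil$ independent points. The expected number of missed targets is at most $R$. Fix an outcome that misses at most $R$, and add a point from each missed target. The resulting set has at most $C^sR$ points and meets every target, so Lemma 6 applies.

In general, choose generic labels $z^{(\ell)}\to z$ and pad their lists to a common length. Pass to a subsequence on which each entry either converges or tends to infinity in norm, and keep the limits. Given $a$, one fixed entry rounds $a$ for infinitely many $\ell$. Conditions (R1)–(R3) bound all residuals of that entry and its witness uniformly in $\ell$. Since the $y_i$ span, these points are bounded. So the entry converges, and a subsequence of the witnesses converges. Conditions (R1)–(R3) are closed, so they hold in the limit. ∎

**Proof of Theorem 4.** Apply Lemma 10, with the parameters for $\gamma/2$, to each of the $\binom ds\le(ed/s)^s$ supports. The union has the stated length.

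Given $w$, let $a$ be an optimal $s$-sparse rule. Let $a'$ be a listed rounding of $a$ on the same $s$ coordinates, with mirror image $a''$. Lemma 5, combined over the examples, gives
$$\tfrac12\big(L_w(a')+L_w(a'')\big)\le M_p\big(L_w(a'),L_w(a'')\big)\le(1+\gamma/2)L_w(a).$$
Since $a''$ is $s$-sparse, $L_w(a'')\ge L_w(a)$. Hence $L_w(a')\le(1+\gamma)L_w(a)$.

Algorithm 1 outputs the point $g$ of every target, so the same argument applies to it by Lemma 6. For constant $s$, each support has $O(m^s)$ flags, and these and their centroids can be computed in polynomial time. Each flag has $O(\kappa^s)$ grid vectors. ∎

### 3.4 Conditional regression and arbitrary distributions

Suppose that a routine $\mathsf{WtCond}$ takes nonnegative costs on the examples and returns a condition covering at least $(1-\eta)\mu m$ of them. Suppose that its mean cost is at most $\alpha$ times that of the best $k$-DNF covering at least $\mu m$ examples.

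**Corollary 11.** For constant $s$ and $p<\infty$, $O((\kappa dm)^s)$ calls to $\mathsf{WtCond}$ find an $s$-sparse rule and a condition of coverage at least $(1-\eta)\mu$ whose empirical conditional $\ell_p$ loss is within $(1+\gamma)\alpha^{1/p}$ of the optimum at coverage $\mu$.

**Proof.** Call the routine with costs $|r_i(a')|^p$ for each $a'$ output by Algorithm 1, and keep the best pair. Some $a'$ is within $1+\gamma$ of optimal on the optimal condition. ∎

Allowing a small loss of coverage also removes the dependence on $m$. For segments of probability at least $\mu$, taking $\delta=\eta\mu$ below retains a $1-\eta$ fraction of the segment.

**Theorem 12 (Lists for distributions).** Let $(Y,Z)$ be any random example, $1\le p<\infty$ and $\gamma,\delta\in(0,1]$. There is a list of at most
$$\left(\frac{C\kappa d}{s\delta}\log^2\frac2{\gamma\delta}\right)^s$$
$s$-sparse rules with the following property. For every event $E$ and every $s$-sparse $a$, there are a listed $a'$ and an event $E'\subseteq E$ with $\Pr[E\setminus E']\le\delta$ and
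$$\|r(a')\mathbf 1_{E'}\|_{L_p}\le(1+\gamma)\|r(a)\mathbf 1_E\|_{L_p}.$$

**Proof.** Fix a support, take the parameters for $\gamma/3$, and let $J=\lceil\log_2(1+3/\gamma)\rceil$. For each choice of $a$, $a'$ and witness, consider the *failure set* of examples that violate one of (R1)–(R3).

These sets are defined by a fixed Boolean formula in $O(1)$ polynomial inequalities of bounded degree with $4s+1$ parameters. Their VC dimension is therefore $O(s)$ (Goldberg and Jerrum 1995). By the $\epsilon$-net theorem (Blumer, Ehrenfeucht, Haussler and Warmuth 1989), some $m=O(sJ\delta^{-1}\log(2J/\delta))$ examples meet every failure set of probability greater than $\delta/J$. Apply Lemma 10 to these examples. Every rule on this support then has a listed rounding that fails with probability at most $\delta/J$. The union over supports has the stated length.

Now fix $E$ and $a$, where we may assume that $a$ has finite loss on $E$. We work on $s$ coordinates containing the support of $a$. Put $E_0=E$. Let $a_j$ minimize $\|r(\cdot)\mathbf 1_{E_j}\|_{L_p}$, with value $\ell_j$; the minimum is attained because the residuals form a finite-dimensional affine space. Let $a_j'$ be its listed rounding, and obtain $E_{j+1}$ by removing the failure set from $E_j$.

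The mirror image has loss at least $\ell_{j+1}$ on $E_{j+1}$. Writing $D_j=\ell_0-\ell_j\ge0$, Lemma 5 therefore gives
$$\|r(a_j')\mathbf 1_{E_{j+1}}\|_{L_p}\le2(1+\gamma/3)\ell_j-\ell_{j+1}\le(1+2\gamma/3)\ell_0+D_{j+1}-2D_j.$$
If this exceeded $(1+\gamma)\ell_0$ for every $j<J$, we would have $D_{j+1}>2D_j+\gamma\ell_0/3$ throughout. Then $D_J>(2^J-1)\gamma\ell_0/3\ge\ell_0$, which is impossible. So some pair $(a'_j,E_{j+1})$ is as required. ∎

## 4 Lower bounds

**Theorem 13 (Optimality).** For all $p\in[1,\infty]$, $\gamma\in(0,1]$, $s\le d$ and $m\ge4s$, there are $m$ examples for which every $(p,\gamma)$-list has length at least $(\kappa dm/(Cs^2))^s$.

**Proof.** Form $s$ blocks of $\lfloor d/s\rfloor$ coordinates. Put $N=\lfloor m/s\rfloor-2$, and let $R$ be sufficiently large. Each block has the following examples, with $y$ supported on that block:

- two *selectors*, with $z=0$ and $y=(R^j)_j$ or $y=(R^{-j})_j$;
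- $N$ *marks*, with $y$ all ones and $z=3s+1,\dots,3s+N$.

All remaining examples and coordinates are zero.

An *instance* chooses in each block a coordinate $j$ and a non-integer $\vartheta\in(3s+1,3s+N)$. Let $t$ be the fractional part of $\vartheta$. Give the two selectors weights $R^{-j-1/2}$ and $R^{j-1/2}$. Give the marks at $\lfloor\vartheta\rfloor$ and $\lceil\vartheta\rceil$ weights $t^{1/p-1}$ and $(1-t)^{1/p-1}$. All other weights are zero.

The rule that puts $\vartheta$ on coordinate $j$ in each block has loss $1$ on that block's marks. Its selector loss tends to $0$ as $R\to\infty$, uniformly over instances. So the list must contain a rule $a'$ with loss at most $(1+2\gamma)s^{1/p}\le3s$.

The active marks have weight at least $1$, so the coordinates of $a'$ sum to at least $1$ in every block. By sparsity, each block has exactly one nonzero coordinate. It must be coordinate $j$, since otherwise a selector contributes at least $R^{1/2}>3s$.

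Suppose that this coordinate equals $\vartheta+e$, and put $D=|e|$. The block's loss on the marks is the $L_p$ norm of a random variable equal to $1+e/t$ with probability $t$ and to $1-e/(1-t)$ otherwise. This variable has mean $1$ and avoids $(1-D,1+D)$. By convexity, its norm is at least
$$\Phi_p(D)=M_p(1+D,1-D).$$
Since $\Phi_p$ is convex, the average $\bar D$ over the blocks satisfies $\Phi_p(\bar D)\le1+2\gamma$.

We claim that $\bar D\le C/\kappa$. Since $\Phi_p(D)\ge D$, we have $\bar D\le3$. The claim then follows from these cases.

- If $p\le2$, the reverse of (1) gives $(p-1)\bar D^2\le8\gamma$.
- If $2\le p\le1+1/\gamma$, differentiating twice gives $\Phi_p(D)^p\ge1+p(p-1)D^2/4$. Also $(1+2\gamma)^p\le1+Cp\gamma$. So $(p-1)\bar D^2\le C\gamma$.
- If $p>1+1/\gamma$, monotonicity in $p$ and the previous case give $\bar D\le C\gamma$.

Thus one listed rule serves only one choice of coordinates, and only vectors $\vartheta$ in an $\ell_1$ ball of radius $Cs/\kappa$. That ball has volume at most $(C/\kappa)^s$. The list therefore has length at least $\big(\lfloor d/s\rfloor(N-1)\kappa/C\big)^s$. Finally, $N-1\ge\lfloor m/s\rfloor/4$. ∎

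For least squares, unweighted subsets force almost the same length.

**Theorem 14 (Subsets).** Let $p=2$, $d=s$, $t=\lceil\log_2(2/\sqrt\gamma)\rceil$ and $m\ge2st$. There are $m$ examples for which any list containing a $(1+\gamma)$-approximate fit for every subset has length at least $(m/(Cst\sqrt\gamma))^s$.

**Proof.** Put $Q=2^t-1\ge1/\sqrt\gamma$ and $N=\lfloor m/(st)\rfloor$. Let $\mathbf e_b$ be the $b$th basis vector. Take the examples $\sqrt{2^i/Q}\,(\mathbf e_b,l)$ for $1\le b\le s$, $1\le l\le N$ and $0\le i<t$, padded with zero examples.

For each $b$, choose $1\le l<N$ and $0\le k<Q$, and put $\vartheta_b=l+k/Q$. At $l$, select the examples given by the binary digits of $Q-k$. At $l+1$, select those given by the digits of $k$.

The squared loss on this subset is $\|a-\vartheta\|_2^2$ plus a constant of at most $s/4$. So a $(1+\gamma)$-approximate fit lies within $\sqrt{\gamma s}$ of $\vartheta$. There are $((N-1)Q)^s$ choices of $\vartheta$, all on a grid of spacing $1/Q$. By volume, a ball of radius $\sqrt{\gamma s}$ contains at most $(CQ\sqrt\gamma)^s$ of them. ∎

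Adding $m$ zero examples to the data and to every subset shows that this bound persists for subsets containing at least half of the data. Taking the uniform distribution on just under $1/\delta$ examples shows that Theorem 12 is optimal up to logarithmic factors when $p=2$, $d=s$ is constant and $\delta<1/(2st)$.

## 5 Directions for future work

Three questions remain. First, for growing $s$ the optimal list is obtained by an existence proof, and Algorithm 1 loses a factor $s^{O(s)}$. Can an optimal list be generated in time proportional to its length, up to a factor $2^{O(s)}\operatorname{poly}(m)$? Second, for unweighted subsets our bounds for $p=2$ differ by $O(\log(2/\gamma))$ in the base, and we have not determined the dependence on $p$. Finally, we do not know whether the factor $\kappa$ in Theorem 12 is needed when $s$ is large, since discarding part of a segment may also reduce its loss.
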